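# Sharp Limits of Prescribed-Time Leader-Following Consensus under Unknown Positive Sensor Sensitivities, and a Distributed Protocol Attaining Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-following consensus at a prescribed time $T$ for $n$th-order agents with triangular uncertainties of unknown linear growth. Agent $k$ measures its output $x_{k,1}$ through an unknown sensitivity $\theta_k(t)$, and agent $0$ is the leader. Ye, Wen, and Song considered small sensitivity errors on undirected graphs. We show that the decisive quantity is instead the mismatch $m_k=(\theta_0/\theta_k-1)x_{0,1}$.

One linear time-varying protocol, designed from $n$ and $T$ alone, achieves full-state consensus whenever $m=O((T-t)^\nu)$ with $\nu>n-1$. It works on every fixed leader-rooted digraph, for measurable sensitivities with unknown positive lower and upper bounds. For continuous sensitivities, the network may switch arbitrarily among such digraphs. No protocol succeeds for $\nu=n-1$ if the leader's sensitivity is uncertain, so the earlier theorem needs an additional hypothesis.

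For general continuous sensitivities with $|\theta_k-1|\le\Delta_k<1$, the least relative terminal output error that can be guaranteed is exactly $(\Delta_0+\Delta_k)/(1+\Delta_0\Delta_k)$. Our protocol attains it after a local rescaling, although the other states may then be unbounded. On fixed graphs, a bounded-gain version keeps the errors and inputs bounded for every bounded mismatch.

## I. Introduction

Prescribed-time control lets the designer fix the settling time in advance, whatever the initial state. The time-varying feedback of [2] was followed by dynamic high-gain designs [3], linear designs based on parametric Lyapunov equations [4], and protocols for high-order multi-agent systems (MASs) [5].

Unknown sensor sensitivity has been studied extensively for single plants. *Chen et al.* [6] introduced dual domination for errors below a computable threshold. *Zhang and Lin* [7] obtained adaptive asymptotic regulation without known bounds on the sensitivity, and *Jia et al.* [8] allowed a nondifferentiable sensitivity with an unknown upper bound. *Wang et al.* [9] treated prescribed-time stabilization under measurement uncertainty. For networks, *Li et al.* [10] modeled the sensitivity as an unknown parameter on a fixed digraph. *Shen et al.* [11] obtained asymptotic consensus on undirected graphs for a wide range of sensitivities.

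The closest work is that of *Ye, Wen, and Song* [1]. Their Theorem 2 asserts prescribed-time consensus on a connected undirected graph when the sensitivity errors do not exceed a threshold $1/|\mathbf P_c\mathbf A_g|$. Both the gains and the threshold depend on the Laplacian. The threshold is about $10\%$ in their example with four followers, and they note that it typically shrinks as the network grows.

Two questions remain. The first is whether small errors and knowledge of the graph are needed. The second is what can be achieved when different sensors report different values for the same output, an effect known to distort formations [12]. Our contributions are as follows.

1. We remove the smallness condition, the symmetry of the graph, and all knowledge of the graph and of the sensitivity bounds. Full-state consensus holds when the sensor mismatch vanishes at $T$ to an order greater than $n-1$. Each agent transmits one scalar, and bounded matched disturbances are allowed.
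2. We prove that the order $n-1$ is a sharp threshold, even for centralized nonlinear protocols. In particular, [1, Theorem 2] does not hold as stated.
3. For continuous sensitivities in known intervals and unknown growth rates, we determine the optimal terminal output accuracy and attain it. It does not depend on the size or topology of the network.

The design draws on several known ideas: the logarithmic time axis [13], the reduction of high-order to first-order consensus [14], and the combination of low and high gains [15]. The analysis uses max-type Lyapunov functions [16] and weighted sums of sorted states [17]. We let the separation between three time scales grow slowly as $t\to T$, and prove a bound on the effect of the mismatch that is uniform in this separation.

## II. Problem Formulation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. The letter $C$ denotes a positive constant that may change from line to line. Differential relations hold almost everywhere.

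Consider a leader, indexed by $0$, and $N$ followers:

$$
\begin{aligned}
\dot x_{k,i}&=x_{k,i+1}+f_{k,i}(t,x_k),\qquad 1\le i<n,\\
\dot x_{k,n}&=u_k+f_{k,n}(t,x_k),\\
y_k&=\theta_k(t)x_{k,1},\qquad k=0,\dots,N,
\end{aligned}\tag{1}
$$

where $u_0=0$. The functions $f_{k,i}$ are measurable in $t$ and locally Lipschitz in $x_k$, locally uniformly in $t$. The leader's trajectory exists on $[0,T]$.

**Assumption 1.** There are unknown constants $\varrho,\bar d\ge0$ such that, for all $k\ge1$, $i$, $t$ and $x\in\mathbb R^n$,

$$
|f_{k,i}(t,x)-f_{0,i}(t,x_0(t))|\le\varrho\sum_{j=1}^i|x_j-x_{0,j}(t)|+\bar d\,\mathbf 1_{\{i=n\}}.
$$

**Assumption 2.** Each $\theta_k$ is measurable, and $0<\underline\theta\le\theta_k(t)\le\bar\theta$ for unknown constants $\underline\theta,\bar\theta$.

Follower $k$ receives $y_j$ with weight $a_{k,j}(t)$, where $0\le j\le N$ and $a_{k,k}=0$.

**Assumption 3.** The weights are measurable with values in $\{0\}\cup[\underline a,\bar a]$, for unknown $0<\underline a\le\bar a$. At every time, each follower is reachable from the leader by a directed path. In addition, at least one of the following holds:

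- (a) the weights are constant;
- (b) each ratio $\theta_k(t)/\theta_0(t)$ has a limit as $t\to T$.

**Remark 1.** The setting of [1] has $\bar d=0$, continuous sensitivities and a fixed undirected graph, so it satisfies both (a) and (b). We impose Assumption 1 only along the leader's trajectory. With $\bar d=0$, imposing it for all pairs of states would force identical agents. The term $\bar d$ also covers an unknown bounded input of the leader.

Let $e_{k,i}=x_{k,i}-x_{0,i}$, $e_i=[e_{1,i},\dots,e_{N,i}]^\top$ and $e=(e_1,\dots,e_n)$. Other follower signals are stacked over $k$ in the same way. Define the neighborhood signal and the *mismatch* by

$$
z_k=\sum_{j=0}^Na_{k,j}(y_k-y_j),\qquad m_k=\Big(\frac{\theta_0}{\theta_k}-1\Big)x_{0,1}.\tag{2}
$$

Let $\mathbf L\in\mathbb R^{N\times N}$ have diagonal entries $\sum_{j=0}^Na_{k,j}$ and off-diagonal entries $-a_{k,j}$. Put $\mathbf H=\mathbf L\operatorname{diag}\{\theta_1,\dots,\theta_N\}$. Then

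$$
y_k-y_0=\theta_k(e_{k,1}-m_k),\qquad z=\mathbf H(t)(e_1-m).\tag{3}
$$

For the lower bounds we return to the model class of [1]. Fix $\Delta_0,\dots,\Delta_N\in(0,1)$. Let $\mathcal S$ consist of all plants (1), with arbitrary initial states, such that:

- Assumption 1 holds with $\bar d=0$ and some $\varrho$;
- the $f_{k,i}$ are piecewise continuous in $t$ and smooth in $x$;
- each $\theta_k$ is continuous on $[0,T]$, with $|\theta_k-1|\le\Delta_k$.

A *protocol* is a deterministic causal map from $(y_0,\dots,y_N)$ to locally integrable inputs, for which the closed loop has a unique solution on every $[0,t']$, $t'<T$. It may be nonlinear and centralized.

**Definition 1.** *Prescribed-time consensus* means that $e(t)\to0$ as $t\to T$. A protocol has *accuracy* $\delta$ for follower $k$ if, for every plant in $\mathcal S$, the limit $e_{k,1}(T^-)$ exists and $|e_{k,1}(T^-)|\le\delta|x_{0,1}(T)|$.

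## III. Preliminary Result: Limits Valid for Every Protocol

For $k\ge1$, put

$$
\delta_k^*=\frac{\Delta_0+\Delta_k}{1+\Delta_0\Delta_k},\qquad\text{so that}\qquad 1\pm\delta_k^*=\frac{(1\pm\Delta_0)(1\pm\Delta_k)}{1+\Delta_0\Delta_k}.\tag{4}
$$

**Theorem 1.** *Fix a follower $k$.*

1. *No protocol has accuracy $\delta<\delta_k^*$ for follower $k$.*
2. *Let $1\le i\le n$. No protocol gives $e_{k,i}(t)\to0$ for all plants in $\mathcal S$ with $f\equiv0$ and $m(t)=O((T-t)^{i-1})$.*
3. *Let $\beta>0$, and suppose that a protocol gives $y_k-\beta y_0\to0$ for all plants in $\mathcal S$. Then, for some plant in $\mathcal S$ with $f\equiv0$, the state $x_{k,2}$ (the input $u_k$ if $n=1$) is unbounded on $[0,T)$.*

*Proof of 1):* Suppose that a protocol has accuracy $\delta<\delta_k^*$. We construct two plants with the same inputs and measurements. Let

$$
\ell_1=\frac1{1-\Delta_0},\qquad \ell_2=\frac1{1+\Delta_0},\qquad \alpha_\pm=\frac{1\pm\Delta_k}{1+\Delta_0\Delta_k}.
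$$

By (4), $\alpha_-=(1-\delta_k^*)\ell_1$ and $\alpha_+=(1+\delta_k^*)\ell_2$.

***Step 1:*** In the first plant, $f\equiv0$, the followers start at the origin, and the leader rests at $x_{0,1}=\ell_1$. Take $\theta_0\equiv1-\Delta_0$, $\theta_k\equiv1+\Delta_k$, and all other sensitivities equal to $1$.

Denote the closed-loop trajectory of $x_{k,1}$ by $\bar x$. Then $\bar x(0)=0$ and $\bar x(T^-)\ge(1-\delta)\ell_1>\alpha_-$. Hence there is a last time $t_a<T$ with $\bar x(t_a)=\alpha_-$, and $\bar x>\alpha_-$ afterwards. Fix $t_b\in(t_a,T)$.

***Step 2:*** Let $\psi(s)=s^2/(1+s^2)$. For $\kappa>0$, solve

$$
\dot\varphi_\kappa=\kappa\,\psi(\bar x+\varphi_\kappa-\ell_2),\qquad\varphi_\kappa(t_a)=0.
$$

Each $\varphi_\kappa$ is nondecreasing. We claim that some $\varphi_\kappa$ reaches $\varphi^*=\alpha_+-\alpha_-$ at a time $t_c\le t_b$.

Otherwise, $\int_{t_a}^{t_b}\psi(\bar x+\varphi_\kappa-\ell_2)\,dt\le\varphi^*/\kappa$ for all $\kappa$. Along some sequence $\kappa\to\infty$, we then have $\varphi_\kappa\to\ell_2-\bar x$ almost everywhere on $[t_a,t_b]$. Since $\bar x$ is continuous, it must be nonincreasing on this interval. This contradicts $\bar x(t_b)>\bar x(t_a)$.

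Fix such a $\kappa$. Let $\varphi$ equal $0$ before $t_a$, $\varphi_\kappa$ on $[t_a,t_c]$, and $\varphi^*$ after $t_c$.

***Step 3:*** In the second plant, the leader rests at $\ell_2$ and $\theta_0\equiv1+\Delta_0$. The only nonzero nonlinearity is $f_{k,1}(t,x)=\kappa\psi(x_1-\ell_2)$ for $t\in[t_a,t_c)$. Since $|\psi(s)|\le|s|$, Assumption 1 holds with $\varrho=\kappa$ and $\bar d=0$. Let $\theta_k=1+\Delta_k$ before $t_a$, and

$$
\theta_k=(1+\Delta_k)\frac{\bar x}{\bar x+\varphi}\quad\text{on }[t_a,T).
$$

This function extends continuously to $T$. It lies between $(1+\Delta_k)\alpha_-/\alpha_+=1-\Delta_k$ and $1+\Delta_k$. All other data are unchanged, so the plant belongs to $\mathcal S$.

Under the inputs of Step 1, we have $x_{k,1}=\bar x+\varphi$, while all other follower states and all measurements are as before. This is therefore the closed-loop solution. But

$$
x_{k,1}(T^-)>\alpha_-+\varphi^*=(1+\delta_k^*)\ell_2,
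$$

which contradicts the accuracy $\delta$.

*Proof of 2):* Take $f\equiv0$, fixed initial states for the followers, and $\theta_1=\dots=\theta_N\equiv1$. For small $|a|$, let

$$
x_{0,1}(t)=1+a(T-t)^{i-1},\qquad\theta_0=1/x_{0,1}.
$$

These plants belong to $\mathcal S$, and every component of $m$ equals $-a(T-t)^{i-1}$. Since $y_0\equiv1$, the followers' trajectories do not depend on $a$. However, $x_{0,i}(T)$ is a nonconstant affine function of $a$. Thus $e_{k,i}\to0$ for at most one value of $a$.

*Proof of 3):* Take $f\equiv0$, $x_{0,1}\equiv1$, and all sensitivities except $\theta_k$ equal to $1$. Put $\vartheta_j=1+(-1)^j\Delta_k/j$, and begin with $\theta_k\equiv\vartheta_1$.

Suppose that the current $\theta_k$ equals $\vartheta_j$ on a final interval. Then $x_{k,1}\to\beta/\vartheta_j$. Choose $s_j\in(T-1/j,T)$ in that interval, later than all previously chosen times, with

$$
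|x_{k,1}(s_j)-\beta/\vartheta_j|\le j^{-2}.\tag{5}
$$

Redefine $\theta_k$ after $s_j$ so that it moves linearly to $\vartheta_{j+1}$ by time $(s_j+T)/2$ and stays there. Repeat.

The limiting sensitivity is continuous on $[0,T]$, with $\theta_k(T)=1$. By causality, all the inequalities (5) hold for it. Since $\sum_j|1/\vartheta_{j+1}-1/\vartheta_j|=\infty$, the function $x_{k,1}$ has infinite variation. Its derivative is therefore unbounded. $\blacksquare$

**Remark 2.** Part 2) with $i=1$ contradicts [1, Theorem 2], however small the $\Delta_k$ are. The term $(\theta_k-\theta_0)x_{0,1}$ enters the difference of the observer innovations, but it is missing from the error system in [1, Proposition 2]. In the simulation of [1] the leader stays at the origin, so this term is zero.

## IV. Main Results: Output-Feedback with Sensitivities of Unknown Size

### A. Prescribed-time exact consensus tracking

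Choose any $b>0$ and $\varepsilon_0\in(0,1]$, common to all followers. Define

$$
r=T-t,\qquad\tau=\ln\frac Tr,\qquad g=\frac{b(1+\tau)}r,\qquad\varepsilon=\varepsilon_0(1+\tau)^{-1/(3n+2)}.\tag{6}
$$

Follower $k$ sets $\xi_{k,0}=-z_k$ and runs

$$
\begin{aligned}
\dot\xi_{k,j}&=\frac g\varepsilon(\xi_{k,j-1}-\xi_{k,j}),\qquad j=1,\dots,n-1,\\
u_k&=\frac{g^n}{\varepsilon^{n-1}}\sum_{j=0}^{n-1}\binom{n-1}j(\varepsilon^2-1)^j\,\xi_{k,j}.
\end{aligned}\tag{7}
$$

We write $\xi=(\xi_1,\dots,\xi_{n-1})$. For constant gains, (7) is a cascade of lead compensators with zeros at $-g\varepsilon$ and poles at $-g/\varepsilon$. Between these frequencies, the loop behaves like the first-order network $\dot e_1=-g\mathbf H(e_1-m)$.

On each interval $[0,t']$ with $t'<T$, Assumption 1 and (3) bound the derivative of $(e,\xi)$ by $C(|e|+|\xi|+|m|+\bar d)$. Solutions therefore exist on $[0,T)$. The central estimate is the following, and its proof is in Appendix A.

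**Proposition 1.** *Under Assumptions 1–3, there are $t_1<T$ and $\Gamma,C>0$, independent of the initial state, $m$ and $\bar d$, with the following property. For any $C^1$ function $c(t)\in\mathbb R^N$, put*

$$
W=|m-c|+r(|c|+|\dot c|)+\bar d\,r^n.
$$

*There is a function $V\ge0$ of the current values of $(g,\varepsilon,e,\xi,c)$, locally absolutely continuous along solutions, such that for $t\ge t_1$,*

$$
\begin{gathered}
|e_1-c|+|\xi|\le CV,\qquad|e_i|\le C\varepsilon^{1-n}g^{i-1}V\quad(2\le i\le n),\\
V\le C\varepsilon^{-2n}(|e|+|\xi|+|c|),
\end{gathered}\tag{8}
$$

$$
V>\Gamma W\ \Longrightarrow\ \dot V\le-\tfrac14g\varepsilon V.\tag{9}
$$

*Suppose that the assumptions hold on $[0,\infty)$ with case (a), and that $r$ is replaced by $T-\min\{t,t_f\}$ for some $t_f\in[t_1,T)$. Then (8) and (9) hold on $[t_1,\infty)$. In this case $t_1,\Gamma,C$ depend only on $\mathbf L,\varrho,\underline\theta,\bar\theta,n,T,b,\varepsilon_0$.*

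Note that $\Gamma$ does not grow as $\varepsilon\to0$. If $\Gamma W\le\gamma$ for all $t\ge t_2$, where $t_2\ge t_1$, then Lemma 3 gives

$$
V(t)\le\gamma+V(t_2)\exp\Big(-\frac14\int_{t_2}^tg\varepsilon\Big),\qquad t\ge t_2.\tag{10}
$$

Moreover, $\int_{t_2}^Tg\varepsilon=\infty$ for the gains (6), because $g\varepsilon\ge b\varepsilon_0/r$.

**Theorem 2.** *Under Assumptions 1–3, the protocol (6)–(7) has the following properties.*

1. *Suppose that $|m(t)|\le M(T-t)^\nu$, where $\nu\ge0$, and $\nu\le n$ if $\bar d>0$. Put $e_{n+1}=u$ and $R=|e(0)|+|\xi(0)|+M+\bar d$. Then, on $[0,T)$,*
$$
|e_i(t)|\le C_\nu R\,(1+\tau)^i(T-t)^{\nu-i+1},\qquad i=1,\dots,n+1,\tag{11}
$$
*and $|\xi(t)|\le C_\nu R(T-t)^\nu$, with $C_\nu$ independent of $R$. In particular, prescribed-time consensus holds if $\nu>n-1$. If $\nu>n$ and $\bar d=0$, the inputs are also bounded and tend to zero.*

2. *If $m(t)$ has a limit as $t\to T$, then $e_1-m\to0$. Equivalently, $y_k-y_0\to0$ for every $k$.*

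3. *Suppose that the sensitivities are continuous on $[0,T]$, with $|\theta_k-1|\le\Delta_k<1$ for $k=0,\dots,N$. Let each follower use and transmit $y_k/\beta_k$ in place of $y_k$, where*
$$
\beta_k=\frac{1-\Delta_k^2}{1+\Delta_0\Delta_k}.
$$
*Then $e_{k,1}(T^-)$ exists and $|e_{k,1}(T^-)|\le\delta_k^*|x_{0,1}(T)|$ for all followers simultaneously. Hence $\delta_k^*$ is the optimal accuracy on $\mathcal S$.*

*Proof:* We treat the three parts in turn.

***Step 1:*** Apply Proposition 1 with $c=0$, so that $W\le C(M+\bar d)r^\nu$. Since $rg\varepsilon=b(1+\tau)\varepsilon\to\infty$, there is $t_2\ge t_1$ with $rg\varepsilon\ge4\nu$ on $[t_2,T)$. Gronwall's inequality gives $|e|+|\xi|+|u|\le CR$ on $[0,t_2]$. This proves the estimates on that interval, and (8) gives $V(t_2)\le CR$.

Let $U=C'Rr^\nu$, with $C'$ so large that $U(t_2)\ge V(t_2)$ and $U\ge\Gamma W$. Then $\dot U=-\nu U/r\ge-g\varepsilon U/4$ on $[t_2,T)$, and Lemma 3 yields $V\le U$ there.

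By (3), (7) and (8),

$$
|u|\le Cg^n\varepsilon^{1-n}(V+|m|).\tag{12}
$$

Since $\varepsilon^{1-n}\le C(1+\tau)$, the bounds (8) and (12) prove part 1).

***Step 2:*** Take the constant function $c=m(T^-)$. Then $W\to0$. By (10), $\limsup_{t\to T}V\le\gamma$ for every $\gamma>0$. Hence $e_1\to c$ by (8), and part 2) follows from (3).

***Step 3:*** The rescaling replaces $\theta_k$ by $\theta_k/\beta_k$ for $k\ge1$, which preserves the assumptions. The new mismatch is continuous on $[0,T]$, so part 2) gives

$$
x_{k,1}(T^-)=\beta_k\frac{\theta_0(T)}{\theta_k(T)}\,x_{0,1}(T).
$$

By (4), the factor on the right lies between

$$
\beta_k\frac{1-\Delta_0}{1+\Delta_k}=1-\delta_k^*\qquad\text{and}\qquad\beta_k\frac{1+\Delta_0}{1-\Delta_k}=1+\delta_k^*.
$$

Optimality follows from Theorem 1, part 1). $\blacksquare$

**Remark 3.** For each $i\le n$, (11) gives $e_i\to0$ when $\nu>i-1$. By Theorem 1, no protocol guarantees this for $\nu=i-1$. One protocol thus meets all $n$ thresholds.

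If $m\equiv0$ and $\bar d=0$, the errors and inputs vanish faster than every power of $T-t$. If also $\xi(0)=0$, we obtain the class $\mathcal{KL}$ estimate $|e(t)|+|u(t)|\le C|e(0)|\exp(-\tau)$.

**Remark 4.** The condition $m\equiv0$ covers three situations:

- The leader's output is zero, and the sensitivities differ arbitrarily.
- The leader moves, and the agents share one unknown sensitivity.
- The leader moves, and the sensors are relative: $z_k=\sum_ja_{k,j}\theta_{k,j}(t)(x_{k,1}-x_{j,1})$, with arbitrary measurable $\theta_{k,j}\in[\underline\theta,\bar\theta]$.

The last case is (2) with weights $a_{k,j}\theta_{k,j}$ and unit sensitivities, so Assumption 3(b) applies.

**Remark 5.** Theorem 2 has three limitations.

- The constants depend on the unknown data, and transients may be large.
- For $\bar d>0$ and $\nu=n$, we bound the input only by a power of $1+\tau$.
- Parts 2) and 3) concern only the first state. By Theorem 1, part 3), no protocol that always synchronizes the measurements at $T$ also keeps the states and inputs bounded throughout $\mathcal S$. See [18] for related limitations under additive noise.

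### B. Practical prescribed-time consensus tracking

As in [1], we saturate the gains in order to operate beyond $T$. Fix $t_f<T$ and use $r=T-\min\{t,t_f\}$ in (6).

**Theorem 3.** *Let the leader's trajectory exist on $[0,\infty)$, and let Assumptions 1–3 hold there with constant weights. There is $t_1<T$, depending only on $\mathbf L,\varrho,\underline\theta,\bar\theta,n,T,b,\varepsilon_0$, such that the following hold for $t_f\in[t_1,T)$.*

1. *If $m$ is bounded, then $e$, $\xi$ and $u$ are bounded on $[0,\infty)$. If $m\equiv0$ and $\bar d=0$, they tend to zero exponentially.*
2. *If $m$ is bounded and uniformly continuous, then for each fixed plant and initial state,*
$$
\lim_{t_f\to T}\ \sup_{t\ge t_f}|e_1(t)-m(t)|=0.
$$

*Proof:* Take $t_1$ from Proposition 1. For part 1), choose $c=0$. Then $W$ is bounded, and $W\equiv0$ if $m\equiv0$ and $\bar d=0$. The gains are constant after $t_f$, so the claims follow from (8), (10) and (12).

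For part 2), fix $\gamma>0$ and put $c(t)=h^{-1}\int_t^{t+h}m$. For small $h>0$, we have $|m-c|\le\gamma$, and both $c$ and $\dot c$ are bounded. Hence there is $t_2\in[t_1,T)$ such that $W\le2\gamma$ whenever $t,t_f\ge t_2$. The value $V(t_2)$ is the same for all $t_f\ge t_2$. By (8) and (10),

$$
\sup_{t\ge t_f}|e_1-m|\le\gamma+C\Big[2\Gamma\gamma+V(t_2)\exp\Big(-\frac14\int_{t_2}^{t_f}g\varepsilon\Big)\Big].
$$

Let $t_f\to T$, and then $\gamma\to0$. $\blacksquare$

**Remark 6.** Suppose that $|\theta_k-1|\le\Delta_k$ for all $k$, and use the rescaling of Theorem 2. The new mismatch satisfies $|m_k|\le\delta_k^*|x_{0,1}|$. If it is bounded and uniformly continuous, then for every $\gamma>0$ and every $t_f$ close enough to $T$,

$$
|e_{k,1}(t)|\le\delta_k^*|x_{0,1}(t)|+\gamma,\qquad t\ge t_f.
$$

Unlike the design in Theorem 2, the choice of $t_f$ requires information about the plant and the graph.

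## V. Example

We apply the theorems analytically to the single-link manipulators considered in [1]:

$$
J_k\ddot q_k+B_k\dot q_k+G_k\sin q_k=u_k,\qquad J_k,B_k,G_k>0.
$$

With $x_k=J_k[q_k,\dot q_k]^\top$, we have $f_{k,1}=0$ and $f_{k,2}=-B_kx_{k,2}/J_k-G_k\sin(x_{k,1}/J_k)$. The unforced leader has bounded velocity, so Assumption 1 holds with

$$
\varrho=\max_k\frac{\max\{B_k,G_k\}}{J_k},\qquad\bar d=\max_k\sup_t|f_{k,2}(x_0(t))-f_{0,2}(x_0(t))|.
$$

The protocol (7) has one state per follower:

$$
\dot\xi_{k,1}=-\frac g\varepsilon(z_k+\xi_{k,1}),\qquad u_k=-\frac{g^2}\varepsilon\big(z_k+(1-\varepsilon^2)\xi_{k,1}\big).
$$

On any fixed leader-rooted digraph, Theorem 2 gives the following.

- If the leader rests at the origin, as in [1], the errors and inputs vanish at $T$. The sensitivities may, for instance, jump independently within $[10^{-2},10^2]$.
- If the leader swings and the sensors are relative or share one sensitivity, then $x_k-x_0\to0$ at $T$, even though the physical parameters differ.
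- If the leader swings and the sensitivities are continuous and within $10\%$ of $1$, the rescaled protocol gives $|e_{k,1}(T^-)|\le\frac{20}{101}|x_{0,1}(T)|$ for any number of followers.

## VI. Conclusions

For positive sensitivities with unknown bounds, prescribed-time consensus is limited by the mismatch between sensors along the leader's trajectory. A protocol that uses no global information achieves full-state consensus when this mismatch vanishes to an order greater than $n-1$, and the threshold is sharp. For continuous sensitivities in known intervals and unknown growth rates, a locally rescaled version attains the optimal terminal output accuracy. Transient bounds and graphs that are only jointly connected are left for future work.

## Appendix

### A. Proof of Proposition 1

We use Lemmas 1 and 2 below and suppress Kronecker products with $\mathbf I_N$. Take $t_1\ge t_0$, with $t_0$ from Lemma 1, such that $g\ge1$ for $t\ge t_1$.

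***Step 1:*** From (6), $g\varepsilon^{3n+2}=b\varepsilon_0^{3n+2}/r$, $0\le\dot g/g\le2/r$ and $|\dot\varepsilon|\le1/r$. Therefore

$$
\varepsilon^{-3n}\big(1+\dot g/g+|\dot\varepsilon|\big)\le Cg\varepsilon^2,\qquad\varepsilon^{-2n}\le Cg\varepsilon r,\qquad g^{1-n}\le Cr^{n-1}.\tag{13}
$$

These inequalities also hold after saturation, with the same constants.

Put $\eta_1=e_1-c$ and $\eta_i=g^{1-i}e_i$ for $i\ge2$. Let $d_i$ stack the differences $f_{k,i}-f_{0,i}$. By (1) and (7), $Z=(\eta,\xi)$ satisfies

$$
\dot Z=g(\mathcal AZ+\mathcal B\xi_0)+\Phi,
$$

where $(\mathcal A,\mathcal B)$ are the matrices of system (18). The $\xi$-components of $\Phi$ vanish, and its $\eta_i$-component is

$$
g^{1-i}d_i-(i-1)\frac{\dot g}g\eta_i-\mathbf 1_{\{i=1\}}\dot c.
$$

Assumption 1 and $g\ge1$ give

$$
|\Phi|\le C(1+\dot g/g)|Z|+C(|c|+|\dot c|+\bar d\,g^{1-n}).
$$

***Step 2:*** Let $X=(p_0,\dots,p_{n-1},\xi)=\mathbf S(\varepsilon)^{-1}Z$, with $\mathbf S$ from Lemma 2. Then $p_0=e_1-c$ and, for $1\le j<n$,

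$$
\begin{aligned}
\dot p_0&=g\xi_{n-1}+g\varepsilon\,\ell(p)+\Psi_{p_0},\\
\dot p_j&=g\varepsilon(p_{j-1}-p_j)+\Psi_{p_j},\\
\dot\xi_j&=(g/\varepsilon)(\xi_{j-1}-\xi_j),\qquad\xi_0=-\mathbf H\big(p_0-(m-c)\big).
\end{aligned}\tag{14}
$$

Here $\Psi=\mathbf S^{-1}\Phi-\dot\varepsilon\,\mathbf S^{-1}(d\mathbf S/d\varepsilon)X$. By (13) and the bounds (20),

$$
|\Psi|\le Cg\varepsilon(\varepsilon|X|+W).\tag{15}
$$

Define $\sigma=p_0+\varepsilon\Sigma$, where $\Sigma=\sum_{j=1}^{n-1}\xi_j$. The $\xi$-equations telescope to $\varepsilon\dot\Sigma=g(\xi_0-\xi_{n-1})$. Hence

$$
\dot\sigma=-g\mathbf H\sigma+g\mathbf H(\varepsilon\Sigma+m-c)+g\varepsilon\,\ell(p)+\dot\varepsilon\Sigma+\Psi_{p_0}.\tag{16}
$$

***Step 3:*** Let $\|\cdot\|$ be the norm of Lemma 1. Choose $K\ge3$ such that the induced norm of $\mathbf H(t)$ never exceeds $K/3$. Set

$$
V=\max\Big\{\|\sigma\|,\ \max_{1\le j<n}\frac{\|p_j\|}{2^jK},\ \max_{1\le j<n}\frac{\|\xi_j\|}{2^jK}\Big\}.
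$$

For $n=1$, this means $V=\|\sigma\|$. We have $C^{-1}|X|\le V\le C|X|$, uniformly in $\varepsilon\in(0,1]$. Together with (20), this proves (8).

Suppose that $V>\Gamma W$. If $\varepsilon$ is small and $\Gamma$ is large, then $\|p_0\|\le2V$ and $\|m-c\|\le V$. It follows that $\|\xi_0\|\le KV$, and so

$$
\|p_j\|,\ \|\xi_j\|\le2^jKV,\qquad0\le j<n.\tag{17}
$$

At almost every time, $\dot V$ equals the derivative of any term attaining the maximum. There are three cases.

- If $V=\|\sigma\|$, then Lemma 1, (13), (15) and (16) give
$$\dot V\le-\lambda gV+Cg(\varepsilon+\Gamma^{-1})V.$$
- If $V=\|p_j\|/(2^jK)$ with $j\ge1$, then $\|p_{j-1}\|\le\|p_j\|/2$ by (17). Equation (14) gives $\frac d{dt}\|p_j\|\le g\varepsilon(\|p_{j-1}\|-\|p_j\|)+\|\Psi_{p_j}\|$. Therefore
$$\dot V\le-\tfrac12g\varepsilon V+Cg\varepsilon(\varepsilon+\Gamma^{-1})V.$$
- If $V=\|\xi_j\|/(2^jK)$ with $j\ge1$, the same argument gives $\dot V\le-gV/(2\varepsilon)$.

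The constants do not depend on $\varepsilon$, $\Gamma$ or $c$. Choose $\Gamma$ large, and then increase $t_1$ until $\varepsilon(t_1)$ is small enough. All three cases then give (9).

In case (a), Lemma 1 holds at all times, and the saturated gain satisfies $\varepsilon\le\varepsilon(t_1)$ for $t\ge t_1$. The same argument thus applies on $[t_1,\infty)$, with constants depending only on the stated data. $\blacksquare$

### B. A norm for the first-order network

**Lemma 1.** *Under Assumptions 2 and 3, there are a norm $\|\cdot\|$ on $\mathbb R^N$, $\lambda>0$ and $t_0<T$ such that every solution of $\dot\sigma=-g\mathbf H\sigma+v$ satisfies*

$$
\tfrac d{dt}\|\sigma\|\le-\lambda g\|\sigma\|+\|v\|\qquad\text{on }[t_0,T).
$$

*In case (a), this holds at all times, and the norm and $\lambda$ depend only on $\mathbf L$ and $\underline\theta$.*

*Proof:* Consider case (a). Suppose that $\mathbf Lw\ge0$ entrywise, and put $w_0=0$. If $w$ had a negative minimum, every in-neighbor of a minimizing node would also be minimizing. Tracing a path back to the leader gives a contradiction, so $w\ge0$.

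It follows that $\mathbf L$ is invertible and $\mathbf L^{-1}\ge0$ entrywise. Thus $\pi=\mathbf L^{-\top}\mathbf 1$ has positive entries. Put $\|\sigma\|=\sum_k\pi_k|\sigma_k|$. The off-diagonal entries of $\mathbf L$ are nonpositive, so

$$
\tfrac d{dt}|\sigma_k|\le-g\sum_j\mathbf L_{k,j}\theta_j|\sigma_j|+|v_k|.
$$

Summing with weights $\pi_k$ gives $\frac d{dt}\|\sigma\|\le-g\sum_j\theta_j|\sigma_j|+\|v\|$. Take $\lambda=\underline\theta/\max_k\pi_k$.

In case (b), let $\mathbf D$ be the diagonal matrix of the positive limits of $\theta_k/\theta_0$, and put $\chi=\mathbf D\sigma$. Then

$$
\dot\chi=-g\,\theta_0\mathbf D\mathbf L\chi+g\mathbf E(t)\chi+\mathbf Dv,\qquad\mathbf E(t)\to0\ \text{ as }t\to T.
$$

The matrix $\theta_0\mathbf D\mathbf L$ has the same form as $\mathbf L$, with weights $\tilde a_{k,j}$ whose nonzero values lie in some interval $[\alpha,\bar\alpha]\subset(0,\infty)$. Let $q=\alpha/(2N^2\bar\alpha)$, and define the norm

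$$
|\chi|_*=\max_\omega\sum_{k=1}^Nq^k|\chi_{\omega(k)}|,
$$

where $\omega$ ranges over all permutations. Almost everywhere, its derivative equals that of any maximizing sum.

At such a time, relabel so that $|\chi_1|\ge\dots\ge|\chi_N|$, which makes the identity permutation maximizing. Give the leader the index $N+1$, with $\chi_{N+1}=0$, and put $\gamma_l=|\chi_l|-|\chi_{l+1}|\ge0$. The first term of $\dot\chi$ contributes to $\frac d{dt}|\chi|_*$ at most $g$ times

$$
\sum_{k,j}q^k\tilde a_{k,j}(|\chi_j|-|\chi_k|)=\sum_{l=1}^N\gamma_l\Big(\sum_{j\le l<k\le N}q^k\tilde a_{k,j}-\sum_{k\le l<j}q^k\tilde a_{k,j}\Big).
$$

By reachability, some edge enters $\{1,\dots,l\}$ from outside. Each bracket is therefore at most $N^2\bar\alpha q^{l+1}-\alpha q^l\le-\alpha q^N/2$. Also, $\sum_l\gamma_l=|\chi_1|\ge|\chi|_*$, because $q\le1/2$.

Put $\lambda=\alpha q^N/4$, and choose $t_0$ so that $|\mathbf E(t)\chi|_*\le\lambda|\chi|_*$ for all $\chi$ and $t\in[t_0,T)$. The norm $\|\sigma\|=|\mathbf D\sigma|_*$ has the required property. $\blacksquare$

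### C. Two realizations of the compensated integrator chain

Fix $\varepsilon\in(0,1]$. Consider two time-invariant systems with scalar input $\xi_0$. Both contain the filter $\varepsilon\dot\xi_j=\xi_{j-1}-\xi_j$, $1\le j<n$. The first is completed by

$$
\dot\eta_i=\eta_{i+1}\quad(i<n),\qquad\dot\eta_n=\varepsilon^{1-n}\sum_{j=0}^{n-1}\binom{n-1}j(\varepsilon^2-1)^j\xi_j.\tag{18}
$$

The second is completed by

$$
\dot p_0=\xi_{n-1}+\varepsilon\,\ell(p),\qquad\dot p_j=\varepsilon(p_{j-1}-p_j)\quad(1\le j<n),\tag{19}
$$

where $\ell(p)=-\sum_{j=1}^{n-1}(-1)^j\binom{n-1}j(p_{j-1}-p_j)$.

**Lemma 2.** *There is an invertible linear map $\mathbf S(\varepsilon):(p,\xi)\mapsto(\eta,\xi)$, with $\eta_1=p_0$, that transforms (19) into (18). With $C$ depending only on $n$,*

$$
|\mathbf S|\le C\varepsilon^{1-n},\qquad|d\mathbf S/d\varepsilon|\le C\varepsilon^{-n},\qquad|\mathbf S^{-1}|\le C\varepsilon^{-2n}.\tag{20}
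$$

*Proof:* The case $n=1$ is trivial, so let $n\ge2$. Take a smooth input, write $\partial=d/dt$, and define $\eta_i=\partial^{i-1}p_0$ for $i\le n$. In (19), the input reaches $p_0$ only after $n$ integrations. Each $\eta_i$ is therefore a linear function of $(p,\xi)$, and this defines $\mathbf S$.

The two chains give

$$
p_j=(1+\partial/\varepsilon)^{n-1-j}p_{n-1},\qquad\xi_j=(1+\varepsilon\partial)^{n-1-j}\xi_{n-1}.
$$

By the definition of $\ell$ and the binomial theorem,

$$
\xi_{n-1}=\partial\sum_{j=0}^{n-1}(-1)^j\binom{n-1}jp_j=\varepsilon^{1-n}\partial^np_{n-1}.
$$

Hence $\partial^np_0=(\partial+\varepsilon)^{n-1}\xi_{n-1}$. Expanding with $\varepsilon(\partial+\varepsilon)=(1+\varepsilon\partial)+(\varepsilon^2-1)$ gives (18). The initial state and input value are arbitrary, so $\mathbf S$ intertwines the state and input matrices of the two systems.

The state matrix of the second system is a linear combination of $\varepsilon^{-1}$, $1$ and $\varepsilon$ with constant matrix coefficients. The entries of $\mathbf S$ are thus Laurent polynomials in $\varepsilon$ with exponents at least $1-n$. This proves the first two bounds.

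When $\xi\equiv0$, the dynamics of $p$ are $\varepsilon$ times a constant matrix. Consequently,

$$
\eta=\operatorname{diag}\{1,\varepsilon,\dots,\varepsilon^{n-1}\}\,\mathbf Op+\mathbf R(\varepsilon)\xi,
$$

where $\mathbf O$ is constant and $|\mathbf R|\le C\varepsilon^{1-n}$.

To see that $\mathbf O$ is invertible, take $\varepsilon=1$, zero input, $\xi\equiv0$ and $\mathbf Op(0)=0$. Then $\partial^np_{n-1}=0$, so all the $p_j$ are polynomials of degree less than $n$. The derivatives of $p_0$ of orders $0,\dots,n-1$ vanish at $0$, so $p_0\equiv0$. Since $(1+\partial)^{n-1}$ is injective on polynomials, $p_{n-1}\equiv0$, and hence $p\equiv0$. Solving for $p$ now gives $|\mathbf S^{-1}|\le C\varepsilon^{2-2n}$. $\blacksquare$

### D. A comparison lemma

**Lemma 3.** *Let $V$ satisfy (9) for $t\ge t_2$. Let $U$ be locally absolutely continuous, with $U(t_2)\ge V(t_2)$, $U\ge\Gamma W$ and $\dot U\ge-g\varepsilon U/4$. Then $V\le U$ for $t\ge t_2$.*

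*Proof:* Wherever $V>U$, (9) gives $\frac d{dt}(V-U)\le-g\varepsilon(V-U)/4\le0$. Hence $\max\{V-U,0\}$ is nonincreasing, and it is zero at $t_2$. $\blacksquare$
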